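# Data Collection under Time Delay: Exponential Lower Bounds on the Planning Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who pays to observe a Markov network can plan with only the last credible data and their age. It has been asserted that a fixed reception delay merely shifts this age. We show that, when requests may overlap, a delay of $\tau$ steps enlarges the required planning space by a factor $2^\tau$ in the worst case, up to polynomial factors.

We construct a source with $O(\tau^2)$ states for which every $\varepsilon$-optimal strategy needs $2^{\tau-1}$ memory states, even if it is randomized and time-varying. The data are always credible, the collection price is constant, and a binary label is estimated by the maximum a posteriori rule. If the discount factor is at least $1-1/(\tau+1)$, then $\varepsilon$ is inverse polynomial in $\tau$. In that regime, for fixed $\beta>0$ and large $\tau$, there are also such sources on which strategies with $2^{(1-\beta)\tau}$ states exceed the optimal cost by a constant fraction.

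For every fixed rational discount factor, near-optimal planning is PSPACE-hard. Under the strong exponential time hypothesis, the base 2 in its running time cannot be reduced. Finally, exactly optimal strategies need exponential memory even for a stable scalar linear system, if its pole is near one, its data are rarely credible, and the price is suitably chosen.

## I. Introduction

Data requested from a network rarely arrive at once. A poll takes time to conduct, and a packet takes time to travel. Meanwhile, the decision maker must choose whether to pay for further data.

Arabneydi and Aghdam [1] study the choice between collecting and estimating data without delay. They show that the last credible data and the elapsed time form a sufficient statistic. Truncating the elapsed time gives an $\varepsilon$-optimal strategy on a planning space whose size is logarithmic in $1/\varepsilon$. For linear dynamics, the elapsed time alone suffices. Their second main contribution and their Remark 7 state that all these results carry over to a fixed delay $\tau$, once $\tau$ is added to the elapsed time. This substitution is correct for the estimator, but it ignores the requests that are still pending.

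Without delay, observations of a Markov chain can be scheduled efficiently [1], [2]. With delay, the standard remedy is to append the pending actions to the state [3], [4]. For general delayed Markov decision processes, planning is NP-hard [5], and policy iteration on the augmented space can take exponentially many steps [6]. In remote estimation through a queue, pending requests can be ignored because it is suboptimal to sample while the channel is busy [7]. Information freshness with delayed acknowledgements is studied in [8], [9].

The lower bounds in [5], [6] are the closest earlier results known to us. They concern processes whose actions drive the state, so they do not apply to data collection. Here an action has no effect on the source, every request has the same price, and an extra observation never harms the estimator. One might expect this structure to keep the problem tractable, as it does in [1].

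We show that it does not. A request reveals the present state of the source, and its reply also tells the decision maker whether another request is needed. These two roles link each action to its neighbours and to the action one round trip later. The links are rich enough to store, copy and test a binary string in the pending requests.

Section II formulates the problems. Section III gives an upper bound and the main reduction. Section IV presents the lower bounds, Section V treats linear dynamics, and Section VI concludes. The longer proofs are in the appendices.

### A. Notation

We write $\mathbb N_k=\{1,\dots,k\}$, and $[a,b]$ for the possibly empty set of integers from $a$ to $b$. The indicator function is $\mathbb 1(\cdot)$. Entropy in bits is $H(\cdot)$, and $H_2$ is the binary entropy function. Throughout, $\tau\ge1$ is the delay and
$$D:=\tau+1 .$$

### B. Main contributions

1. For Markov-chain data, we determine the worst-case size of a near-optimal planning space up to polynomial factors. The factor $2^\tau$ of the standard augmentation is necessary (Theorems 1 and 2). In the worst case over delays, the logarithmic dependence on $1/\varepsilon$ in [1] becomes a power of $1/\varepsilon$ (Corollary 1).
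2. A smaller exponent can cost a constant fraction of the optimum. This holds for discount factors near one (Theorem 2) and for the average cost of an irreducible source (Corollary 2).
3. Near-optimal planning is PSPACE-hard for an explicitly given transition matrix and any fixed rational discount factor. The running time $2^\tau$ is optimal in its base under the strong exponential time hypothesis (Theorem 3).
4. We solve a family of scalar linear problems with rarely credible data, and show that exact optimality can require $2^{\lfloor\tau/10\rfloor}$ states for $\tau\ge80$. The family includes age-of-information minimization (Theorem 4).

## II. Problem Formulation

As in [1], the data $m_t\in\mathcal M$ are the empirical distribution of the states of $n$ exchangeable nodes. They form a Markov chain with transition matrix $T(m',m)=\mathbb P(m_{t+1}=m'\mid m_t=m)$, and $m_1$ is known.

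At each time $t\ge1$, the decision maker either requests the data ($a_t=1$) or does not ($a_t=0$). The request is credible if $\eta_t=1$, where the $\eta_t$ are i.i.d. Bernoulli($q$) and independent of the data. Replies arrive $\tau$ steps later than in [1]:
$$o_{t+D}=\begin{cases}m_{t+1},&a_t\eta_t=1,\\ \mathtt{blank},&\text{otherwise},\end{cases}$$
and $o_2,\dots,o_D$ are blank. Both actions are available at all times, so several requests may be pending.

A strategy $g$ chooses $a_t$ from $(o_{1:t},a_{1:t-1})$. The estimate is $\hat m_t=h(\mathbb P(m_t\mid o_{1:t},a_{1:t-1}))$ for a given function $h$. For $\gamma\in(0,1)$ and a per-step cost $c\ge0$, let
$$J(g)=\mathbb E^g\sum_{t\ge1}\gamma^{t-1}c(m_t,\hat m_t,a_t),\qquad J^*=\inf_gJ(g).$$
The strategy is $\varepsilon$-optimal if $J(g)\le J^*+\varepsilon$. Our lower bounds for Markov chains need only the following special case.

**Definition 1 (Alarm model).** In an *alarm model*, $q=1$, each $m\in\mathcal M$ has a label $\varphi(m)\in\{0,1\}$, and
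$$c(m,\hat m,a)=\mathbb 1(\varphi(m)\ne\varphi(\hat m))+\ell a$$
for a constant $\ell\in(0,1]$. The estimator returns a value whose label has maximum a posteriori probability.

The next lemma allows us to describe a source by its transition matrix alone.

**Lemma 1.** *Every Markov chain on $[0,n]$ is the data process of a single node. It is also the data process of $n$ binary nodes with exchangeable noises.*

*Proof.* Let $F_t$ be i.i.d. random maps with $\mathbb P(F_t(i)=j)=T(j,i)$. For one node, set $s_{t+1}=F_t(s_t)$. For binary nodes, let $\Pi_t$ be independent uniform permutations of $\mathbb N_n$. Give node $i$ the noise $(F_t,\Pi_t(i))$, and set $s^i_{t+1}=\mathbb 1(\Pi_t(i)\le F_t(nm_t(1)))$. Then $nm_{t+1}(1)=F_t(nm_t(1))$. ∎

### A. Linear dynamics

We also consider the scalar system $m_{t+1}=Am_t+w_t$, where the noises are i.i.d. with zero mean and unit variance. The estimate is the conditional mean, and the per-step cost is $(m_t-\hat m_t)^2+\ell a_t$.

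In both models, $x_t$ denotes the last credible data received by time $t$, and $y_t$ denotes their age, so that $x_t=m_{t-y_t}$. With $\alpha=A^2$, the cost of the linear model is
$$J(g)=\mathbb E^g\sum_{t\ge1}\gamma^{t-1}\big(d(y_t)+\ell a_t\big),\qquad d(y):=\sum_{j=0}^{y-1}\alpha^j. \tag{1}$$
For $\alpha<1$, this model satisfies [1, Assumption 6]. For $\alpha=1$, $d(y)=y$ is the age of information.

### B. Problem statement

**Definition 2.** A strategy has *$M$ states* if it can be written as
$$a_t=g_t(\zeta_t),\qquad\zeta_{t+1}=f_t(\zeta_t,o_{t+1}),$$
where $\zeta_t$ takes at most $M$ values. The maps may depend on time, on the model, and on an independent random seed.

The planning space of [1], truncated at index $k$, gives strategies with $|\mathcal M|(k+1)$ states. Since $J(g)$ is an average over seeds, some fixed seed does at least as well. It therefore suffices to prove lower bounds for deterministic strategies.

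**Problem 1.** How many states does an $\varepsilon$-optimal strategy need?

**Problem 2.** How hard is it to compute $J^*$ within $\varepsilon$, or the first $D$ actions of some deterministic $\varepsilon$-optimal strategy?

The first $D$ actions precede all replies, so they form a fixed binary string.

## III. Dynamics of Pending Requests

### A. An upper bound

We first combine the planning space of [1] with the augmentation of [3], [4]. Let $b_t=(a_{t-1},\dots,a_{t-\tau})$, with $a_s=0$ for $s\le0$, and let
$$\hat c(x,y,a)=\sum_mc\big(m,h(T^y(\cdot,x)),a\big)T^y(m,x).$$
Set $V_{k+1}=0$. For $t\le k$ and reachable $(x,y,b)$, define
$$\begin{aligned}V_t(x,y,b)=\min_a\Big\{&\hat c(x,y,a)+\gamma(1-qb^\tau)V_{t+1}(x,y+1,b')\\&+\gamma qb^\tau\sum_{x'}T^{y+1-\tau}(x',x)V_{t+1}(x',\tau,b')\Big\},\end{aligned}\tag{2}$$
where $b=(b^1,\dots,b^\tau)$ and $b'=(a,b^1,\dots,b^{\tau-1})$. The last term is present only if $b^\tau=1$, in which case $y\ge\tau$.

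**Theorem 1.** *Suppose $c\le c_{\max}$ and $\gamma^kc_{\max}\le(1-\gamma)\varepsilon$. The strategy that follows (2) for $k$ steps and then stops requesting is $\varepsilon$-optimal. It has at most $|\mathcal M|\,k\,2^{\min(\tau,k)}$ states.*

*Proof.* Actions are functions of past observations, and credibility is independent of the data. By the Markov property, the conditional law of $m_s$ given the history at time $t$ is $T^{s-t+y_t}(\cdot,x_t)$ for all $s\ge t-y_t$. The next observation is non-blank with probability $qa_{t-\tau}$, and it then equals $m_{t+1-\tau}$.

Hence (2) minimizes the cost of the first $k$ steps. This minimum is at most $J^*$, and the later steps cost at most $\varepsilon$. Up to time $k$, the age is below $k$ and only the first $\min(\tau,k)$ entries of $b_t$ can be nonzero. ∎

### B. Covering games

The lower bounds are built from an auxiliary problem.

**Definition 3 (Covering game).** A *covering game* with horizon $L$ consists of:

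- a possibly time-inhomogeneous Markov chain $\xi_0,\dots,\xi_L$ on a finite set $\Xi$, with $\xi_0$ fixed;
- prices $p_1,\dots,p_L\ge0$;
- a list $E$ of *tests* $e=(s,u,v)$ with $1\le s\le u\le v\le L$. Each has a weight $w_e:\Xi\to\mathbb R_{\ge0}$ and a window $W_e=[s,v-D]\cup[u,v]$.

The player chooses $a_1,\dots,a_L\in\{0,1\}$ and, if $a_t=1$, observes $\xi_t$ at time $t+D$. A strategy $\sigma$ costs
$$G(\sigma)=\mathbb E\Big[\sum_tp_ta_t+\sum_{e\in E}w_e(\xi_{s_e-1})\prod_{t\in W_e}(1-a_t)\Big],$$
and $G^*$ denotes the minimum.

A test charges its weight unless its window contains a request. We use three kinds.

| Test | $(s,u,v)$ | Window | Weight depends on |
|---|---|---|---|
| interval | $(u,u,v)$ | $[u,v]$ | $\xi_{u-1}$ |
| pair | $(t,t+D,t+D)$ | $\{t,t+D\}$ | $\xi_{t-1}$ |
| echo | $(t+1,t+D,t+D)$ | $\{t+D\}$ | $\xi_t$ |

Every covering game can be realized by an alarm model, although the latter has a single price. Each test becomes a rare incident in which a warning appears at time $s$, and a coin tossed at time $u$ decides whether an alarm follows. The decision maker learns the coin in time either by a planned request in $[u,v]$, or by noticing the warning early enough to add one.

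**Lemma 2 (Realization).** *Given a covering game and $\gamma\in(0,1)$, choose $\nu\in(0,1]$, $\lambda>0$ and $\Lambda\ge1$ with*
$$\lambda\ge\gamma^{-L}\max_tp_t,\qquad\Lambda\ge\lambda L+\sum_e\max w_e,$$
*and let $\delta=\nu\gamma^{L+\tau}/(4\Lambda^2)$. There are an alarm model with $O\big(L|\Xi|+(|E|+L)(L+\tau)\big)$ data values and a constant $C\ge0$, with $G^*+C\le\Lambda$, such that:*

*(a) $J^*\le\delta(G^*+C+\nu/2)$.*

*(b) Every deterministic strategy $g$ induces a game strategy $\sigma$, with no more states and the same actions up to time $\min(D,L)$, such that $J(g)\ge\delta(G(\sigma)+C-\nu/2)$.*

*For rational inputs, the model and $C$ are computable in time polynomial in $\tau$, $L$ and the input length.*

*Proof.* See Appendix A. ∎

Together, the two parts give
$$\Big|\frac{J^*}{\delta}-C-G^*\Big|\le\frac\nu2,\qquad G(\sigma)-G^*\le\frac{J(g)-J^*}{\delta}+\nu. \tag{3}$$

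## IV. Lower Bounds for Problems 1 and 2

### A. Size of the planning space

The next game dictates a random string, makes the player write it into the pending requests, and asks for some of its bits before the corresponding replies return. Its analysis uses the entropy argument for augmented indexing from communication complexity [10], [11].

**Lemma 3.** *Let $1\le B\le\tau$ and $N=\lfloor D/(B+1)\rfloor$. There is a covering game with $L=3D$, $|\Xi|=B+1$, $|E|\le2D$, $p_t\le2$ and $\sum_e\max w_e\le3D$ that has the following property. If $\sigma$ has $M$ states and $G(\sigma)\le G^*+\kappa N$ for some $\kappa\in(0,1/2]$, then*
$$\log_2M\ge NB\,(1-H_2(\kappa)).$$

*Proof.* See Appendix B. ∎

**Theorem 2.**

*(a) For every $\tau\ge1$ and $\gamma\in(0,1)$, there is an alarm model with $O(\tau^2)$ data values in which every $\varepsilon$-optimal strategy has at least $2^{\tau-1}$ states, where*
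$$\varepsilon=\gamma^{10D}(6D)^{-6}.$$

*(b) For every $\beta\in(0,1)$, there is $c_\beta>0$ with the following property. For all sufficiently large $\tau$ and all $\gamma\in[1-1/D,1)$, there is an alarm model with $O(\tau^2)$ data values and $J^*>0$ in which every strategy with at most $2^{(1-\beta)\tau}$ states satisfies*
$$J(g)\ge(1+c_\beta)J^*.$$

*Proof.* Apply Lemma 2 to the game of Lemma 3 with $\lambda=2\gamma^{-3D}$ and $\Lambda=9D\gamma^{-3D}$.

(a) Take $B=\tau$, so that $N=1$, and take $\nu=1/(8\tau^2)$. Then
$$\delta\nu=\frac{\gamma^{9D+\tau}}{20736\,\tau^4D^2}\ge\varepsilon .$$
By (3), an $\varepsilon$-optimal strategy induces $\sigma$ with $G(\sigma)-G^*\le\kappa:=1/(4\tau^2)$. Since $H_2(\kappa)\le2\sqrt\kappa=1/\tau$, Lemma 3 gives $\log_2M\ge\tau-1$.

(b) Fix $B$ with $B/(B+1)>1-\beta/2$, and fix $\kappa\in(0,1/2)$ with $H_2(\kappa)<\beta/2$. For large $\tau$,
$$NB(1-H_2(\kappa))>(1-\beta)\tau,\qquad\kappa N-1\ge\frac{\kappa D}{2(B+1)}.$$
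Take $\nu=1$. Since $\gamma^{-D}\le4$, we have $\Lambda\le576D$ and $J^*\le577D\delta$. Moreover, $J^*>0$ by (3), because $G^*=5N/2$ (Appendix B).

If $g$ has at most $2^{(1-\beta)\tau}$ states, Lemma 3 gives $G(\sigma)>G^*+\kappa N$. Then (3) gives $J(g)-J^*\ge\delta(\kappa N-1)$. The claim follows with $c_\beta=\kappa/(1154(B+1))$. ∎

For $\gamma\ge1-1/D$, the accuracy in part (a) is at least $4^{-10}(6D)^{-6}$. At $\gamma=1-1/D$, Theorem 1 attains it with $O(2^\tau\tau^3\log\tau)$ states. The two theorems therefore match up to a polynomial factor.

**Remark 1.** The proof counts states only at time $2D$, when $(x_t,y_t)$ takes $O(\tau^3)$ values. For large $\tau$, it thus excludes every strategy of the form $a_t=g_t(x_t,y_t)$, whatever the truncation index.

**Remark 2.** Recursion (2) is the augmentation of an execution-delay process with state $(x,y)$. It is stated in [6] that time-varying Markov policies suffice for such processes, and Remark 1 is incompatible with that statement in full generality. The argument in [6] matches the law of each action jointly with the state at which it is chosen. This does not determine the joint law of the pending actions.

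**Corollary 1.** *Fix $\gamma$ and let $\varepsilon\to0$. For every delay, each alarm model has an $\varepsilon$-optimal strategy with at most $|\mathcal M|\,(1/\varepsilon)^{(1+o(1))/\log_2(1/\gamma)}$ states. For some delay, an alarm model with $O(\log^2(1/\varepsilon))$ data values requires $(1/\varepsilon)^{(1-o(1))/(10\log_2(1/\gamma))}$ states.*

*Proof.* Use Theorem 1 with $c_{\max}=2$. For the lower bound, use Theorem 2(a) with the largest $D$ such that $\gamma^{10D}(6D)^{-6}\ge\varepsilon$. ∎

The loss in Theorem 2(b) persists in steady state.

**Corollary 2.** *For every $\beta\in(0,1)$ and all sufficiently large $\tau$, there is an alarm model with an irreducible source on $O(\tau^2)$ data values and the following property. Every strategy with at most $2^{(1-\beta)\tau}$ states has long-run average cost at least $1+c_\beta$ times the optimum.*

*Proof.* The bounds of Appendix A involve only the first $L+D$ steps and remain valid for $\gamma=1$. Replace the absorbing state there by a clock that restarts the source every $L+D$ steps, and delete unreachable states. The resulting source is irreducible.

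Condition on the seed and on the source path up to a restart. This fixes the memory state and all pending replies, which can be absorbed into the maps $f_t$. Lemma 2(b) therefore applies to each period. With the parameters of Theorem 2(b), each period costs at least $\delta(G^*+\kappa N+C-1/2)$. Repeating the strategy of Lemma 2(a) costs at most $\delta(G^*+C+1/2)\le577D\delta$ per period. ∎

### B. Computational complexity

The strong exponential time hypothesis (SETH) states that, for each $\beta\in(0,1)$, there is an $r$ such that $r$-SAT on $N$ variables cannot be solved in time $O((2-\beta)^N)$. We use two known results.

- Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [12].
- Under SETH, for each $\beta\in(0,1)$ there is an $r$ such that Hitting Set, with $N$ elements and sets of size at most $r$, cannot be solved in time $O((2-\beta)^N)$ [13].

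**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Let the input consist of an alarm model with an explicit rational transition matrix and price, a rational $\varepsilon>0$ in binary, and $\tau$ in unary. Let $I$ be its length. Each of the two tasks in Problem 2:*

*(a) is PSPACE-hard and can be solved in polynomial space;*

*(b) can be solved in time $2^\tau I^{O(1)}$, but not in time $(2-\beta)^\tau I^{O(1)}$ for any $\beta\in(0,1)$ unless SETH fails.*

*Proof.* See Appendix C. ∎

Without delay, both tasks take polynomial time under the same encoding, so the hardness is caused by the delay.

## V. Linear Dynamics: A Special Case

The preceding sources have a number of states that grows with the delay. We now show that a scalar system can also require exponential memory. Define
$$S_t=\sum_{i=1}^\tau(D-i)(1-a_{t-i}),$$
which is a weighted count of the recent times without a request.

**Assumption 1.** The parameters satisfy $1-\frac1{8D^3}\le\alpha\le1$ and $0<q\le\frac{1-\gamma}{8D^3}$. For an integer $\theta$ with $0\le\theta<\tau D/2$, the price is $\ell=\omega\mu$, where
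$$\omega=\frac{q\gamma^D\alpha^\tau}{1-\gamma\alpha(1-q)},\qquad\mu=d(D)-q\Big(\frac{\tau D}2-\theta-\frac12\Big).$$

**Lemma 4 (Sampling strategy).** *Under Assumption 1, the unique optimal action at every history with $t\ge D$ is*
$$a_t=\begin{cases}0,&y_t=\tau\text{ and }S_t\le\theta,\\1,&\text{otherwise}.\end{cases}\tag{4}$$
*If $g$ violates (4) at a time $t\ge D$ with probability $p$, then $J(g)-J^*\ge\omega\gamma^{t-1}pq/4$.*

*Proof.* See Appendix D. ∎

**Example 1.** Let $\tau=1$, $A=1$, $\gamma=1/2$, $q=1/128$ and $\ell=511/66048$. Then Assumption 1 holds with $\theta=0$. During a long run of blanks, it is optimal to request at every step. Suppose that two credible replies then arrive in succession. At the first, another request is pending, so it is optimal to wait. At the second, nothing is pending, so it is optimal to request. The age is 1 at both times. Thus the age is insufficient even for a unit delay.

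**Theorem 4.** *Let $\tau\ge80$ and $\gamma\in(0,1)$, and let Assumption 1 hold with $\theta=(\lfloor\tau/10\rfloor+3)\tau$. For $0\le\varepsilon\le(\gamma q)^{5D}$, every $\varepsilon$-optimal strategy for (1) has at least $2^{\lfloor\tau/10\rfloor}$ states.*

*Proof.* See Appendix E. ∎

The proof is related to the lower bound for exact counting in a sliding window [14]. The additional difficulty is that the window contains the strategy's own actions, and a reply can arrive only if a request was made.

**Remark 3.** Unreliable data are essential to Theorem 4. If $q=1$, the variable $U_t$ in Appendix D is known to the decision maker, and (6) shows that it is a sufficient statistic. Theorems 2 and 3 hold with $q=1$.

## VI. Conclusions

The planning space of [1] does not extend to delayed, overlapping requests. For Markov-chain data, recording all pending requests is optimal in the worst case up to polynomial factors in memory. Under SETH, it also gives the best base in the running time. The age alone is insufficient even for scalar linear dynamics.

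Two questions remain open here. The constant $c_\beta$ is small, and we do not know whether strategies with polynomially many states always come within some constant factor of the optimum in alarm models. In the linear case, our bound needs a small $q$ and a very small $\varepsilon$, and we have not determined the best exponent.

## Appendix A: Proof of Lemma 2

**Part 1: A single price.** For each $t\le L$, add the test $(t,t,t)$ with constant weight $\lambda\gamma^{t-1}-p_t\ge0$. Let $C$ be the sum of these weights, and let $E'$ be the enlarged list. Since
$$\lambda\gamma^{t-1}a_t+(\lambda\gamma^{t-1}-p_t)(1-a_t)=p_ta_t+(\lambda\gamma^{t-1}-p_t)\le\lambda,$$
the quantity
$$\Gamma(a,\xi)=\lambda\sum_{t\le L}\gamma^{t-1}a_t+\sum_{e\in E'}w_e(\xi_{s_e-1})\prod_{t\in W_e}(1-a_t)$$
lies between $0$ and $\Lambda$ and has expectation $G(\sigma)+C$. Set
$$\ell=\delta\lambda,\qquad\pi_e=2\delta\gamma^{-(v_e+\tau)}w_e,\qquad\rho=\frac\nu{2\Lambda}.$$
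Then $0<\ell\le1$ and $\sum_{e\in E'}\max\pi_e\le\rho\le1/2$.

**Part 2: The source.** Write $X_t=m_{t+1}$, so that a request at time $t$ returns $X_t$ at time $t+D$. There are three types of states.

- *Quiet states* $(t,\xi)$, for $0\le t\le L$. The source starts at $X_0=(0,\xi_0)$. From $(t-1,\xi)$, it starts incident $e$ with probability $\pi_e(\xi)$, for each $e\in E'$ with $s_e=t$. Otherwise it moves to $(t,\xi')$, where $\xi'$ is drawn from the transition law of the game.
- *Incident states* $(e,t,\chi)$, visited at the times $t\in[s_e,v_e+\tau]$. Before time $u_e$, $\chi$ is a placeholder. At time $u_e$, it is set to a fair bit, which is then retained.
- An *absorbing state*, entered after an incident ends or after a quiet state with $t=L$.

Only the states $(e,v_e+\tau,1)$ have label 1. The alarm of $e$ is therefore the value of $m_{v_e+D}$, and missing it has discounted cost $\gamma^{v_e+\tau}$.

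If the received data show the bit of an incident, the current label is known. Otherwise, flipping that bit leaves the history unchanged, so an alarm has posterior probability at most $1/2$. Tie-breaking does not affect the expected cost, and we break ties toward label 0. The estimator then errs exactly when an incident $e$ has bit 1 and no request is made in $[u_e,v_e]$.

Generate the whole path $\xi$ in advance, and use independent randomness for the incidents. Given $\xi$, there is no incident with probability at least $1-\rho$. Incident $e$ occurs with probability between $(1-\rho)\pi_e(\xi_{s_e-1})$ and $\pi_e(\xi_{s_e-1})$.

**Part 3: Proof of (b).** Define $\sigma$ by running $g$ on the quiet states $(t,\xi_t)$, and let $a^\circ$ be the resulting actions. If no incident occurs, $g$ pays at least $\ell\sum_{t\le L}\gamma^{t-1}a_t^\circ$.

Suppose that incident $e$ occurs and $a^\circ$ vanishes on $W_e$. Replies received by time $v_e$ were requested by time $v_e-D$, and $a^\circ$ has no request in $[s_e,v_e-D]$. By induction on time, $g$ sees only quiet states and follows $a^\circ$ through time $v_e$. It thus makes no request in $[u_e,v_e]$, and it misses an alarm with probability $1/2$. Since $\gamma^{v_e+\tau}\pi_e/2=\delta w_e$,
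$$J(g)\ge(1-\rho)\,\delta\,\mathbb E\,\Gamma(a^\circ,\xi)\ge\delta\big(G(\sigma)+C-\rho\Lambda\big).$$
This is (b), because $\rho\Lambda=\nu/2$.

**Part 4: Proof of (a).** Let $a^\circ$ now be the actions of an optimal game strategy. Follow that strategy while all received states are quiet, and make no requests after time $L$. Once a non-quiet state arrives, stop requesting, with one exception: if the state belongs to incident $e$ and time $v_e$ has not passed, request at $v_e$. The exception adds at most $\ell\rho$ to the expected cost.

Suppose that incident $e$ occurs. If $a^\circ$ has a request in $[s_e,v_e-D]$, the first such request is actually made. Its reply arrives by time $v_e$ and triggers the request at $v_e$. Otherwise the strategy follows $a^\circ$ through time $v_e$. Hence the alarm can be missed only if $a^\circ$ vanishes on $W_e$. It follows that
$$J^*\le\delta\,\mathbb E\,\Gamma(a^\circ,\xi)+\delta\lambda\rho\le\delta(G^*+C+\nu/2).$$
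The size and computability claims are immediate from the construction. ∎

## Appendix B: Proof of Lemma 3

**Part 1: The game.** There are three rounds $r=0,1,2$. Each contains blocks $l=0,\dots,N-1$, and each block has slots $i=0,\dots,B$ at the times
$$t(r,l,i)=rD+l(B+1)+i+1.$$
For $i\ge1$, let $\xi_{t(0,l,i)}=\chi_{l,i}$ be a fair bit. Throughout block $l$ of round 1, let $\xi_t=j_l$ be a uniform element of $\mathbb N_B$. These variables are independent, and $\xi_t=0$ at all other times.

For every block $l$, introduce:

- for each $i\ge1$, price $2/B$ at $t(1,l,i)$ and an echo test on that time with weight $2\chi_{l,i}/B$;
- price 1 at $t(2,l,0)$, and price 2 at $t(2,l,i)$ for each $i\ge1$;
- for each $i\ge1$, a pair test on $\{t(1,l,i),t(2,l,i)\}$ with weight $2\cdot\mathbb 1(j_l=i)$;
- an interval test on $[t(2,l,0),t(2,l,B)]$ with weight 2.

All other prices are zero. There are $N(2B+1)\le2D$ tests, and their maximum weights sum to $N(2B+4)\le3D$.

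**Part 2: The cost of a block.** Omit $l$, and let $z_i$ and $z_i'$ be the actions in rounds 1 and 2. The round-1 prices and echo tests contribute
$$\frac1B\sum_{i\ge1}\big(2z_i+2\chi_i(1-z_i)\big)=\frac1B\sum_{i\ge1}\big(\mathbb 1(z_i\ne\chi_i)+\chi_i+z_i\big).$$
No index is observed before round 2, so $j$ is independent of $(z,\chi)$. The expectation of this contribution is therefore $\mathbb P(z_j\ne\chi_j)+\frac12+\mathbb Ez_j$.

The remaining cost is
$$z_0'+2\sum_{i\ge1}z_i'+2(1-z_j)(1-z_j')+2\prod_{i\ge0}(1-z_i').$$
Its minimum over $z_1',\dots,z_B'$ equals $1,2,2,3$ for $(z_j,z_0')=(1,1),(1,0),(0,0),(0,1)$, respectively. This is $2-z_j+\mathbb 1(z_0'\ne z_j)$. Hence the block costs at least $\frac52+\mathbb P(z_0'\ne\chi_j)$.

The player attains $5/2$ by requesting at all free times, setting $z_i=\chi_i$ and $z_0'=\chi_j$, and choosing the other actions optimally. Thus $G^*=5N/2$, and
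$$\sum_l\mathbb P(z'_{l,0}\ne\chi_{l,j_l})\le G(\sigma)-G^*\le\kappa N. \tag{5}$$

**Part 3: Memory.** The state $\zeta=\zeta_{2D}$ is a function of the bits $\chi$. The action $z'_{l,0}$ is determined by $\zeta$ and the observations produced by the actions at times $D+1,\dots,t(1,l,0)$.

By causality, those actions depend only on the bits $\chi_{<l}$ of earlier blocks. The values they return depend only on $j_0,\dots,j_l$. Hence $z'_{l,0}$ is a function of $(\zeta,\chi_{<l},j_0,\dots,j_l)$.

Let $\kappa_{l,i}=\mathbb P(z'_{l,0}\ne\chi_{l,i}\mid j_l=i)$. The indices are independent of $(\chi,\zeta)$, so Fano's inequality gives $H(\chi_{l,i}\mid\zeta,\chi_{<l})\le H_2(\kappa_{l,i})$. By (5), the average of the $\kappa_{l,i}$ is at most $\kappa\le1/2$. The chain rule and the concavity of $H_2$ yield
$$NB-\log_2M\le H(\chi\mid\zeta)\le\sum_{l,i}H(\chi_{l,i}\mid\zeta,\chi_{<l})\le NB\,H_2(\kappa).\qquad∎$$

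## Appendix C: Proof of Theorem 3

**Part 1: Upper bounds.** For fixed $\gamma$, the index $k$ of Theorem 1 is polynomial in $I$. All values in (2) have a common denominator of polynomial bit length. Tabulating (2) takes time $2^\tau I^{O(1)}$, and evaluating it depth-first takes polynomial space. Either method solves both tasks.

**Part 2: Testing a family of sets.** Write $\langle r,i\rangle=rD+i+1$ for slot $i\in[0,\tau]$ of round $r$. Unspecified prices and values of $\xi_t$ are zero, and prices assigned to the same time are added.

Let $C_1,\dots,C_K\subseteq\mathbb N_\tau$ be nonempty. Let $z,z'\in\{0,1\}^\tau$ be the actions in slots $1,\dots,\tau$ of the last two rounds, numbered $N$ and $N+1$. Throughout round $N$, let $\xi_t=j$ be a fresh uniform element of $\mathbb N_K$. Introduce:

- for each $i\ge1$, price $\mathbb P(i\in C_j)$ at $\langle N,i\rangle$ and price 1 at $\langle N+1,i\rangle$;
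- for each $i\ge1$, a pair test on these two times with weight $\mathbb 1(i\in C_j)$;
- an interval test on $[\langle N+1,1\rangle,\langle N+1,\tau\rangle]$ with weight 1.

Suppose that $z$ has $f$ zeros in $C_j$. The minimum over $z'$ of
$$\sum_iz_i'+\mathbb 1(z'=0)+\sum_{i\in C_j}(1-z_i)(1-z_i')$$
is $\max(1,f)=f+\mathbb 1(f=0)$. The player can attain it, since a free request at $\langle N,0\rangle$ reveals $j$ in time.

The vector $z$ is independent of $j$, so the round-$N$ prices have expectation $\mathbb E(|C_j|-f)$. With the best choice of $z'$, the construction therefore costs the constant $\mathbb E|C_j|$ plus the expectation of
$$\Phi(z)=\frac1K\,\#\{j:\ z_i=1\text{ for all }i\in C_j\}.$$

**Part 3: Hitting Set.** Let $C_1,\dots,C_K$ be an instance on $\tau$ elements, and take $N=0$. For each $i\ge1$, add an interval test of weight $\kappa:=1/K$ on the single time $\langle0,i\rangle$. With $Z=\{i:z_i=0\}$, the best cost given $z$ is a known constant plus
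$$\kappa\big(|Z|+\#\{j:C_j\cap Z=\emptyset\}\big).$$
The minimum of the integer in parentheses is the size of a smallest hitting set, because each missed set can be hit by adding one element.

Apply Lemma 2 with $\nu=\kappa/4$, and put $\varepsilon=\delta\nu$. By (3), an $\varepsilon$-approximation of $J^*$ determines $G^*$ within $3\kappa/8$, which identifies the optimum. Also by (3), an $\varepsilon$-optimal strategy induces $\sigma$ with $G(\sigma)-G^*\le\kappa/2$. Its first $D$ actions therefore give a minimizing $Z$.

For sets of bounded size, $I$ is polynomial in $\tau$. The lower bound in (b) now follows from [13].

**Part 4: Quantified formulas.** As in [15], universal variables will be chosen at random. Consider a formula with variables $Y_1,\dots,Y_N$ in quantifier order and $K$ clauses. Add a new variable $Y_0$ as a positive literal to every clause, and take $\tau=2N+2$. The value of $Y_r$ is the action at $\langle r,2r+1\rangle$.

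For $t'\in\{t+1,t+D\}$, impose the *constraint* $a_t\ne a_{t'}$ by adding price 1 at both times and a test of weight 2 on $\{t,t'\}$. This contributes $1+\mathbb 1(a_t=a_{t'})$. For each $r\in[0,N]$, impose such constraints between:

- $\langle r,2r+1\rangle$ and $\langle r,2r+2\rangle$;
- $\langle r',i\rangle$ and $\langle r'+1,i\rangle$, for $i\in\{2r+1,2r+2\}$ and $r\le r'<N$.

If $Y_r$ is universal, let $\xi$ be a fresh fair bit $\chi_r$ at the free time $\langle r-1,2r+1\rangle$. Impose the constraint $Y_r=\chi_r$ by adding price 1 and an echo test of weight $2\chi_r$ at $\langle r,2r+1\rangle$. This contributes $\chi_r+\mathbb 1(Y_r\ne\chi_r)$. When choosing $Y_r$, the player can know exactly the bits $\chi_{r'}$ with $r'\le r$.

If all constraints hold, the two slots of $Y_r$ in round $N$ contain $Y_r$ and $1-Y_r$, in an order fixed by the parity of $N-r$. Associate with each literal the slot that contains 0 when the literal is true. The clauses then become sets of slots, and we apply Part 2 to them. When all constraints hold, $\Phi(z)$ is the fraction of false clauses.

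Finally, add price $\kappa:=2^{-N}/(2K)$ to the action $a_2=Y_0$. With optimal play in the last round,
$$G=G_0+\kappa a_2+\mathbb E\big[\#\{\text{violated constraints}\}+\Phi(z)\big],$$
where $G_0$ is a known constant.

The best cost with $a_2=1$ is $G_0+\kappa$. If the original formula is true, the best cost with $a_2=0$ is $G_0$.

If it is false, consider any strategy with $a_2=0$. Its existential choices are functions of the earlier random bits, so some assignment of those bits makes the formula false. On that assignment, either a constraint is violated or $\Phi(z)\ge1/K$. Thus $G\ge G_0+2^{-N}/K=G_0+2\kappa$.

Hence $G^*=G_0$ if the formula is true, and $G^*=G_0+\kappa$ otherwise. A strategy within $\kappa/2$ of $G^*$ has $a_2=0$ exactly when the formula is true. Applying Lemma 2 as in Part 3 proves (a). ∎

## Appendix D: Proof of Lemma 4

**Part 1: An equivalent cost.** Let $U_0=0$ and $U_t=(1-a_t\eta_t)(U_{t-1}+1)$. Then $y_{t+D}=\tau+U_t$ for $t\ge0$, and $d(\tau+U)=d(\tau)+\alpha^\tau d(U)$. Therefore
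$$J=\text{const}+\mathbb E\sum_{t\ge1}\gamma^{t-1}\big(\gamma^D\alpha^\tau d(U_t)+\ell a_t\big). \tag{6}$$
Let $R_t$ be the conditional expectation of $d(U_{t-1}+1)$ given the history at time $t$. Since $d(U+1)=1+\alpha d(U)$,
$$\mathbb E\,d(U_t)=(1-q)\big(1+\alpha\,\mathbb E\,d(U_{t-1})\big)+q\,\mathbb E[(1-a_t)R_t].$$
Multiply by $\gamma^{t-1}$, sum over $t$, and substitute into (6). With $\ell=\omega\mu$, this gives
$$J=\text{const}+\omega\,\mathbb E\sum_{t\ge1}\gamma^{t-1}(1-a_t)(R_t-\mu). \tag{7}$$

**Part 2: The immediate term.** Let $t\ge D$. If the latest credible pending request was made at time $t-i$, then $U_{t-1}+1=i$. If there is none, then $U_{t-1}+1=y_t+1$.

Suppose $y_t>\tau$. Since $\mu\le d(D)$,
$$R_t-\mu\ge(1-q\tau)d(D+1)-d(D)\ge\alpha^D-q\tau(D+1)\ge\tfrac34 .$$

Suppose $y_t=\tau$. Then
$$d(D)-R_t=q\sum_{i=1}^\tau a_{t-i}(1-q)^{a_{t-1}+\dots+a_{t-i+1}}\big(d(D)-d(i)\big).$$
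We have $\alpha^\tau(D-i)\le d(D)-d(i)\le D-i$. The last sum is therefore at most $\sum_ia_{t-i}(D-i)=\tau D/2-S_t$, and it falls short of this value by at most
$$\frac{\tau D}2\,\tau\,(q+1-\alpha)\le\frac18 .$$
Consequently,
$$0\le R_t-\mu-q\big(S_t-\theta-\tfrac12\big)\le\frac q8. \tag{8}$$

**Part 3: The future terms.** Let $s>t\ge D$. By Part 2, the term $(1-a_s)(R_s-\mu)$ can be negative only if $y_s=\tau$, and it is then at least $-qD^2/2$. The event $y_s=\tau$ requires $\eta_{s-D}=1$, which has conditional probability $q$ given the history at time $t$. On the other hand, requesting at all later times makes every future term zero.

After either action, the optimal discounted sum of the future terms therefore lies between $-q^2D^2/(2(1-\gamma))\ge-q/8$ and $0$.

Let $Q_t(a)$ be the optimal cost-to-go of the sum in (7) under action $a$. We have shown that $Q_t(0)-Q_t(1)$ is within $q/8$ of $R_t-\mu$. By (8), it is at most $-q/4$ if $y_t=\tau$ and $S_t\le\theta$. In every other case, it is at least $q/4$. This proves (4). The last claim follows from the telescoping identity
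$$J(g)-J^*=\omega\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\big[Q_t(a_t)-\min_aQ_t(a)\big].\qquad∎$$

## Appendix E: Proof of Theorem 4

**Part 1: Reduction to rule (4).** The data are independent of the credibility variables. By averaging in (1), we may fix the seed and the data path fed to the strategy without increasing its cost or its number of states. The strategy then depends only on the arrival times of credible replies.

Every possible arrival history up to time $4D$ has probability at least $q^{3D}$, and $\omega\ge q\gamma^D/2$. By Lemma 4, a violation of (4) at such a history, at a time $t\ge D$, costs at least
$$\gamma^{5D}q^{3D+2}/8>(\gamma q)^{5D}.$$
An $\varepsilon$-optimal strategy therefore obeys (4) for $D\le t\le4D$.

**Part 2: Feasible arrival sets.** Suppose that no credible reply arrives through time $2D$. The strategy then requests at times $D+1,\dots,2D$. From now on, measure time by $j=t-(2D+1)$, so that requests were made at $j=-D,\dots,-1$.

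For a set $\mathcal K\subseteq[0,2D-1]$, define
$$S_j(\mathcal K)=\sum_{i\in\mathcal K\cap[j-\tau,\,j-1]}(D-j+i).$$
Call $\mathcal K$ *feasible* if every $j\in\mathcal K$ satisfies $j-D\notin\mathcal K$ and $S_j(\mathcal K)\le\theta$. If $\mathcal K$ is feasible, there is a possible history in which credible replies arrive exactly at the times in $\mathcal K$, and the strategy waits exactly at those times. This follows by induction: the first condition makes each arrival possible, and the second makes (4) prescribe waiting.

Let $N=\lfloor\tau/10\rfloor\ge8$, so that $\theta=(N+3)\tau$. Every $P\subseteq\{0,2,\dots,2N-2\}$ is feasible. We show that these $2^N$ sets lead to distinct states at time $2N-1$.

**Part 3: A common continuation.** Take $P\ne P'$. Let $e$ be the largest element of their symmetric difference, and assume $e\in P'$. Put $j^*=e+\tau$. Consider continuations
$$F=F_1\cup\{j^*-2,\,j^*-4,\,\dots,\,j^*-2r\},\qquad0\le r\le2N,$$
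where $F_1$ consists of three distinct elements of $[2N,6N-1]$. The two parts are disjoint, since $j^*-2r\ge6N$.

As $F_1$ varies, its contribution to $S_{j^*}$ takes $12N-8\ge\tau-1$ consecutive integer values. The second part contributes $r(\tau-r)$, which increases with $r$ in steps of at most $\tau-1$. Hence the possible values of $S_{j^*}(P\cup F)$ form an interval of integers.

For $r=0$, these values are at most $(N+3)\tau=\theta$. For $r=2N$, they are at least $2N(\tau-2N)\ge1.6N\tau\ge\theta$. We can therefore choose $F$ with
$$S_{j^*}(P\cup F)=\theta,\qquad S_{j^*}(P'\cup F)=\theta+1. \tag{9}$$
The second equality holds because $e$ has weight 1 at time $j^*$, earlier elements have weight 0, and the two sets agree above $e$.

**Part 4: Feasibility of the continuation.** Let $\mathcal K$ be either $P\cup F$ or $P'\cup F$. An element below $6N$ is smaller than $D$ and has at most $N+2$ predecessors in $\mathcal K$. It therefore satisfies both feasibility conditions.

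For $j=j^*-2i$ with $0\le i\le r$, the number $j-D=e-1-2i$ is odd and smaller than $2N$. Thus $j-D\notin\mathcal K$.

If $i\ge1$, then $j\in\mathcal K$ has weight $\tau-1$ at time $j+2$, while every earlier element loses at most 2 from its weight. Since $|\mathcal K|\le3N+3$,
$$S_{j+2}(\mathcal K)-S_j(\mathcal K)\ge\tau-1-2(3N+3)\ge1.$$
It follows that $S_j(\mathcal K)\le S_{j^*}(\mathcal K)-1\le\theta$. Both sets are therefore feasible, and a further reply can arrive at $j^*$ in both histories.

The two histories have the same arrivals from time $2N$ through $j^*$. By (4) and (9), the strategy waits at $j^*$ in the first and requests in the second. Its states at time $2N-1$ must differ, so $M\ge2^N$. ∎
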